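# Short proofs of the LinSelect risk bounds for regression with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the risk bounds of Giraud, Huet and Verzelen for LinSelect: the general oracle inequality, in expectation and in probability, and the bounds for the Lasso and the group-Lasso tuned by this procedure. Log-concavity of the Beta distribution replaces their analysis of Fisher tails and their lower bound on the penalty. The event on which the selection succeeds also controls the noise for both Lasso estimators, so no further deviation inequality is needed.

## 1. Introduction

We work in the linear regression model
$$Y=\mathbf X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
with a deterministic $n\times p$ design $\mathbf X$. Both $\beta_0\in\mathbb R^p$ and $\sigma>0$ are unknown, and $p$ may exceed $n$.

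The theoretical tuning of the Lasso involves $\sigma$. The procedure LinSelect of Baraud, Giraud and Huet [3] chooses among arbitrary estimators without using $\sigma$. Giraud, Huet and Verzelen [10] proved that the Lasso tuned in this way satisfies a sparsity oracle inequality with high probability.

### 1.1. Objectives

The paper [10] is a survey with three results of its own. In the numbering of its arXiv version, they are the general oracle inequality (Proposition C.1), the bound for the Lasso (Proposition 4.3) and the bound for the group-Lasso (Proposition 5.1). Its other propositions, including the minimax bounds, come from earlier work or are corollaries. We take these three results together as its main theorem, and we prove all of them, for the same procedure and the same penalty.

### 1.2. Approaches

The closest earlier proofs are those of [3] for the bound in expectation and of [10, Appendices D and E] for the bounds in probability. We know of no other proof of the latter. The argument of [10] has two parts.

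1. **Analysis of the penalty.** An upper bound on the penalty is imported from [2, Proposition 4], and a chi-square deviation inequality from [13]. Three lemmas then bound a Fisher tail, compare Fisher tails at two thresholds, and bound the penalty from below by means of Stirling's formula. Here Lemma A.1 and the Laplace transform of the chi-square distribution do all this work.

2. **Analysis of the estimators.** Oracle inequalities are imported from [12] for the Lasso and from [14] for the group-Lasso, each with its own noise event. Four lemmas then control the supports, using pseudo-inverses and the subadditivity of sparse eigenvalues. Here both estimators are handled by the deterministic Lemma B.1, on the event already obtained in the first part. Our only other lemma, Lemma B.2, treats a case left implicit in [10].

Several ingredients are borrowed, although we prove them. The comparison of criteria in Appendix A.1 is that of [3, 10], in the tradition of Birgé and Massart [7]. Log-concavity of survival functions is classical in reliability theory [1, 4], and related comparisons of Beta tails are given in [11]. The first inequality of Lemma B.1 follows the argument of Koltchinskii, Lounici and Tsybakov [12]; see also [9, Theorem 4.1]. The second is a standard use of the optimality conditions [5, 6], and its application to a subset of the support appears in [8].

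Our contribution is the use of log-concavity to analyse the penalty, and the observation that a single event serves for all three results.

### 1.3. Why does log-concavity help?

LinSelect attaches to a space of weight $\Delta$ a threshold $t$ such that $\mathbb E(U-tV)_+=e^{-\Delta}$, where $U$ and $V$ are independent chi-square variables. This implies $\mathbb P(U>tV)\le e^{-\Delta}$. That bound is too weak, because in sparse regression the sum of the $e^{-\Delta}$ is typically at least one. One has to show that a slightly larger threshold gives a larger exponent.

The survival function $H$ of $U/(U+V)$ is log-concave and $H(0)=1$. Therefore
$$H(s')\le H(s)^{s'/s}\qquad\text{for }0<s\le s'<1. \tag{1}$$
Increasing the threshold by a fixed factor thus turns $e^{-\Delta}$ into $e^{-(1+c)\Delta}$. The gain is expressed through the probability itself, so no lower bound on $t$ is required.

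### 1.4. Organization of the paper

Section 2 describes LinSelect and states the general bound. Sections 3 and 4 treat coordinate-sparsity and group-sparsity. The proofs are in Appendices A and B.

Below, $\|\cdot\|$ is the Euclidean norm, $\Pi_S$ is the orthogonal projector onto $S$, and $\|\beta\|_0$ is the cardinality of $\operatorname{supp}(\beta)$. The letters $C,C_1,C_2,C_3$ denote positive numerical constants, which may change between occurrences. We do not try to optimize them.

## 2. A generic selection scheme: LinSelect

### 2.1. The selection procedure

Let $\mathbb S$ be a finite or countable collection of linear subspaces of $\mathbb R^n$, with weights $\Delta:\mathbb S\to\mathbb R^+$, such that
$$1\le\dim(S)\le n/2-1\quad\text{and}\quad\Delta(S)\le 2n/3\qquad\text{for all }S\in\mathbb S. \tag{2}$$
For $S\in\mathbb S$, let $t_S>0$ be the unique solution of
$$\mathbb E\big[(U-t_SV)_+\big]=e^{-\Delta(S)}, \tag{3}$$
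where $U\sim\chi^2_{\dim(S)+1}$ and $V\sim\chi^2_{n-\dim(S)-1}$ are independent.

Consider any family of estimators $(\widehat\beta_\lambda)_{\lambda\in\Lambda}$ and any nonempty, possibly data-dependent, collection $\widehat{\mathbb S}\subset\mathbb S$. Write $f=\mathbf X\beta_0$ and $\widehat f_\lambda=\mathbf X\widehat\beta_\lambda$. Throughout the paper, $\widehat\lambda$ is any minimizer of
$$\mathrm{Crit}(\lambda)=\inf_{S\in\widehat{\mathbb S}}\Big[\|Y-\Pi_S\widehat f_\lambda\|^2+\tfrac12\|\widehat f_\lambda-\Pi_S\widehat f_\lambda\|^2+1.1\,t_S\|Y-\Pi_SY\|^2\Big]. \tag{4}$$
This is the criterion of [10], where $t_S$ is written $\mathrm{pen}_\Delta(S)/(n-\dim(S))$.

### 2.2. A general risk bound

Set $w(S)=\dim(S)\vee\Delta(S)$ and define the oracle quantity
$$\mathcal O=\inf_{\lambda\in\Lambda}\ \inf_{S\in\widehat{\mathbb S}}\Big\{\|f-\widehat f_\lambda\|^2+\|\widehat f_\lambda-\Pi_S\widehat f_\lambda\|^2+w(S)\sigma^2\Big\}.$$

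**Proposition 2.1.** *For some numerical constants $C,c>0$, condition (2) implies*
$$\mathbb E\|f-\widehat f_{\widehat\lambda}\|^2\le C\Big(\mathbb E[\mathcal O]+\sigma^2\sum_{S\in\mathbb S}e^{-\Delta(S)}\Big).$$
*It also implies that $\|f-\widehat f_{\widehat\lambda}\|^2\le C\,\mathcal O$ with probability at least*
$$1-e^{-n/7}-\sum_{S\in\mathbb S}e^{-(1+c)\Delta(S)}.$$

Since $\Delta(S)\wedge n=\Delta(S)$ under (2), these are the two parts of [10, Proposition C.1]. The proof is in Appendix A.

## 3. Coordinate-sparsity

From now on the columns of $\mathbf X$ have norm one. For $\lambda\in\Lambda=\mathbb R^+$, the Lasso estimator [15] $\widehat\beta_\lambda$ is any minimizer of $\|Y-\mathbf X\beta\|^2+\lambda\|\beta\|_1$. Let $\mathbf X_{\mathcal J}$ be the submatrix formed by the columns indexed by $\mathcal J$.

**Tuning the Lasso.** Following [10], put $k_*=n/(3\log p)$ and
$$\mathbb S=\{\operatorname{range}(\mathbf X_{\mathcal J}):1\le|\mathcal J|\le k_*\},\qquad\Delta(S)=\log\Big[\dim(S)\binom p{\dim(S)}\Big].$$
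We suppose $p\ge2$ and $k_*\ge1$, so that the procedure is defined. The collection $\widehat{\mathbb S}$ consists of the spaces $\operatorname{range}(\mathbf X_{\operatorname{supp}(\widehat\beta_\lambda)})$, $\lambda\in\Lambda$, that belong to $\mathbb S$.

**Conditions on the design.** Let $\phi_*$ be the largest eigenvalue of the matrices $\mathbf X_{\mathcal J}^\top\mathbf X_{\mathcal J}$ with $1\le|\mathcal J|\le k_*$. For $\mathcal J\neq\emptyset$, the compatibility constant is
$$\kappa[\xi,\mathcal J]=\inf\Big\{\frac{|\mathcal J|^{1/2}\|\mathbf Xu\|}{\|u_{\mathcal J}\|_1}:\ \|u_{\mathcal J^c}\|_1<\xi\|u_{\mathcal J}\|_1\Big\}.$$

**Proposition 3.1.** *Suppose that $\beta_0=0$ or that*
$$\|\beta_0\|_0\le\frac{\kappa^2[3,\operatorname{supp}(\beta_0)]}{54\,\phi_*}\times\frac n{\log p}.$$
*Then, outside an event of probability at most $C_1p^{-C_2}$,*
$$\|\mathbf X(\widehat\beta_{\widehat\lambda}-\beta_0)\|^2\le C_3\inf_{\beta\ne0}\Big\{\|\mathbf X(\beta-\beta_0)\|^2+\frac{\phi_*\|\beta\|_0\log p}{\kappa^2[3,\operatorname{supp}(\beta)]}\,\sigma^2\Big\}.$$

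Proposition 4.3 of [10] has $\kappa[5,\cdot]$ in both the hypothesis and the conclusion. It follows from Proposition 3.1 because $\kappa[3,\cdot]\ge\kappa[5,\cdot]$.

## 4. Group-sparsity

Let $G_1,\dots,G_M$, with $M\ge2$, partition $\{1,\dots,p\}$ into groups of common size $T$. Write $\beta^k$ and $\mathbf X_k$ for the coordinates and the columns in $G_k$, and $\beta_{(\mathcal K)}$ and $\mathbf X_{(\mathcal K)}$ for those in $\bigcup_{k\in\mathcal K}G_k$. Set
$$\mathcal K(\beta)=\{k:\beta^k\ne0\},\qquad\mathcal K_0=\mathcal K(\beta_0),\qquad|u|_{\mathcal K}=\sum_{k\in\mathcal K}\|u^k\|,\qquad S_{\mathcal K}=\operatorname{range}(\mathbf X_{(\mathcal K)}).$$
For $\lambda\in\Lambda\subset\mathbb R_+^M$, the group-Lasso estimator [16] $\widehat\beta_\lambda$ is any minimizer of $\|Y-\mathbf X\beta\|^2+\sum_k\lambda_k\|\beta^k\|$.

**Tuning the group-Lasso.** The choices of [10] are
$$\mathbb S=\Big\{S_{\mathcal K}:1\le|\mathcal K|\le\frac n{3\log M},\ \ T|\mathcal K|\le\frac n2-1\Big\},\qquad\Delta(S)=\log\Big[k(S)\binom M{k(S)}\Big],$$
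and $\widehat{\mathbb S}=\{S_{\mathcal K(\widehat\beta_\lambda)}:\lambda\in\Lambda\}\cap\mathbb S$. Here $k(S)$ is the number of groups spanning $S$. If several sets of groups span $S$, we take the smallest number.

**Conditions on the design.** In this setting, put $k_*=(n-2)/(2T\vee3\log M)$. Let $\phi_{(\mathcal K)}$ be the largest eigenvalue of $\mathbf X_{(\mathcal K)}^\top\mathbf X_{(\mathcal K)}$, and let
$$\phi_*=\max_{1\le|\mathcal K|\le k_*}\phi_{(\mathcal K)},\qquad\kappa_G[\xi,s]=\min_{1\le|\mathcal K|\le s}\ \inf\Big\{\frac{\|\mathbf Xu\|}{\|u_{(\mathcal K)}\|}:\ u\ne0,\ |u|_{\mathcal K^c}\le\xi|u|_{\mathcal K}\Big\}.$$
We suppose $k_*\ge1$, so that $\phi_*$ is defined. The cone in $\kappa_G$ is that of [10] for equal $\lambda_k$, which is the case used there.

**Proposition 4.1.** *Suppose that $\Lambda$ contains $(\lambda,\dots,\lambda)$ for every $\lambda>0$ and that*
$$1\le|\mathcal K_0|\le\frac{\kappa_G^2[3,|\mathcal K_0|]}{54\,\phi_*}\times\frac{n-2}{T\vee\log M}.$$
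*Then, outside an event of probability at most $C_1M^{-C_2}$,*
$$\|\mathbf X(\widehat\beta_{\widehat\lambda}-\beta_0)\|^2\le C_3\,\frac{\phi_*}{\kappa_G^2[3,|\mathcal K_0|]}\,|\mathcal K_0|\,(T\vee\log M)\,\sigma^2.$$

This is [10, Proposition 5.1], with the factor $\sigma^2$ that homogeneity requires and that is omitted in its display. The further assumption $T\le(n-2)/4$ made there is not used. Propositions 3.1 and 4.1 are proved together in Appendix B.

## Appendix A. Proof of Proposition 2.1

By homogeneity, we take $\sigma=1$ in both appendices. We use the elementary facts
$$x_+\le2e^{x/4}\quad(x\in\mathbb R),\qquad\mathbb E\,e^{\theta\chi^2_k}=(1-2\theta)^{-k/2}\quad(\theta<1/2). \tag{A.1}$$
All that we need about the penalty is in the following lemma, proved in Section A.3.

**Lemma A.1.** *Let $A=3e^8$ and $c=1/(21+22A)$. Under (2), with $U$ and $V$ as in (3),*
$$t_S\le\frac{A\,w(S)}n\le A\qquad\text{and}\qquad\mathbb P\big(U>\tfrac{22}{21}\,t_SV\big)\le e^{-(1+c)\Delta(S)}.$$

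### A.1. A deterministic inequality

For each $S\in\mathbb S$, fix a subspace $\overline S$ of dimension exactly $\dim(S)+1$ that contains $S$ and $f$. Set
$$U_S=\|\Pi_{\overline S}\,\varepsilon\|^2,\qquad V_S=\|\varepsilon-\Pi_{\overline S}\,\varepsilon\|^2=\|Y-\Pi_{\overline S}Y\|^2\le\|Y-\Pi_SY\|^2.$$
The pair $(U_S,V_S)$ has the distribution of $(U,V)$ in (3). Define
$$Z=\sum_{S\in\mathbb S}\big(\tfrac{21}{20}U_S-1.1\,t_SV_S\big)_+,\qquad R=(\|\varepsilon\|^2-2n)_+.$$

Fix $\lambda\in\Lambda$ and $S\in\widehat{\mathbb S}$, and write
$$g=\Pi_S\widehat f_\lambda,\qquad a=\|f-g\|,\qquad b=\|\widehat f_\lambda-g\|,\qquad P=1.1\,t_S\|Y-\Pi_SY\|^2.$$
The bracket in (4), minus $\|\varepsilon\|^2$, equals
$$Q(\lambda,S)=a^2+\tfrac12b^2+P+2\langle\varepsilon,f-g\rangle.$$
Since $f-g\in\overline S$,
$$2|\langle\varepsilon,f-g\rangle|\le2a\sqrt{U_S}\le\tfrac{20}{21}a^2+\tfrac{21}{20}U_S\le\tfrac{20}{21}a^2+P+Z.$$
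Hence
$$\tfrac1{21}a^2+\tfrac12b^2-Z\ \le\ Q(\lambda,S)\ \le\ 2a^2+\tfrac12b^2+2P+Z.$$
On the left, Cauchy–Schwarz gives $\|f-\widehat f_\lambda\|^2\le(a+b)^2\le23\,(\frac1{21}a^2+\frac12b^2)$. On the right, $a\le\|f-\widehat f_\lambda\|+b$. Moreover $g\in S$, so Lemma A.1 gives
$$P\le1.1\,t_S\|Y-g\|^2\le2.2\,t_S(a^2+2n+R)\le2.2A\,\big(a^2+2w(S)+R\big).$$
As $\widehat\lambda$ minimizes (4), we obtain
$$\tfrac1{23}\|f-\widehat f_{\widehat\lambda}\|^2-Z\le\inf_{S\in\widehat{\mathbb S}}Q(\widehat\lambda,S)=\inf_{\lambda\in\Lambda}\inf_{S\in\widehat{\mathbb S}}Q(\lambda,S)\le C(\mathcal O+R)+Z.$$
Thus
$$\|f-\widehat f_{\widehat\lambda}\|^2\le C(\mathcal O+R+Z). \tag{A.2}$$

### A.2. Proof of the two parts of Proposition 2.1

By (A.1), $\mathbb E\,e^{(\|\varepsilon\|^2-2n)/4}=(2/e)^{n/2}\le e^{-n/7}$. Therefore $\mathbb E R\le2$ and $\mathbb P(R>0)\le e^{-n/7}$.

Equation (3) gives $\mathbb EZ\le1.1\sum_Se^{-\Delta(S)}$. Also $\mathcal O\ge1$, since $w(S)\geq1$. Taking expectations in (A.2) proves the first part.

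For the second part, consider the event
$$\Omega=\{R=Z=0\}=\big\{\|\varepsilon\|^2\le2n\ \text{ and }\ U_S\le\tfrac{22}{21}t_SV_S\text{ for all }S\in\mathbb S\big\}.$$
On $\Omega$, (A.2) reads $\|f-\widehat f_{\widehat\lambda}\|^2\le C\,\mathcal O$. By Lemma A.1 and a union bound,
$$\mathbb P(\Omega^c)\le e^{-n/7}+\sum_{S\in\mathbb S}e^{-(1+c)\Delta(S)}. \tag{A.3}$$
This proves Proposition 2.1. ∎

### A.3. Proof of Lemma A.1

Write $d,\Delta,w,t$ for $\dim(S),\Delta(S),w(S),t_S$.

**Size of the penalty.** By (3), (A.1) and $n-d-1\ge n/2$,
$$e^{-w}\le e^{-\Delta}\le2\,\mathbb E\,e^{(U-tV)/4}\le2^{(d+3)/2}(1+t/2)^{-n/4}\le e^{2w}(1+t/2)^{-n/4}.$$
So $t\le2(e^{12w/n}-1)$. Condition (2) gives $12w/n\le8$, and $e^x-1\le e^8x/8$ on $[0,8]$ by convexity. Hence $t\le Aw/n\le A$.

**The tail at $t$.** Since $d+1\ge2$, we can write $U=U_0+U_1$, where $U_0\sim\chi^2_2$ is independent of $(U_1,V)$. The variable $U_0$ is exponential with mean 2, so $\mathbb E(U_0-x)_+\ge2\,\mathbb P(U_0>x)$ for all real $x$. Applying this conditionally with $x=tV-U_1$ gives
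$$\mathbb P(U>tV)\le e^{-\Delta}.$$

**The tail at $\frac{22}{21}t$.** The variable $B=U/(U+V)$ has the Beta density
$$q(s)\propto s^{(d-1)/2}(1-s)^{(n-d-3)/2}\,\mathbf 1_{0<s<1}.$$
Both exponents are nonnegative by (2). Thus, for each $v>0$, the ratio $q(s+v)/q(s)$ is nonincreasing in $s\in(0,1)$. Let $H(s)=\mathbb P(B>s)$. Integrating over $v$ shows that $H/q$ is nonincreasing, and hence so is $(\log H)'=-q/H$. So $\log H$ is concave and vanishes at $0$, which proves (1).

For $x>0$ we have $\mathbb P(U>xV)=H(x/(1+x))$. Apply (1) with $s=t/(1+t)$ and $s'=22t/(21+22t)$:
$$\mathbb P\big(U>\tfrac{22}{21}tV\big)\le\mathbb P(U>tV)^{1+\frac1{21+22t}}\le e^{-(1+c)\Delta}.\qquad∎$$

## Appendix B. Proof of the bounds for the Lasso and the group-Lasso

We use the notation of Section 4 for both estimators. The Lasso is the case $T=1$, $M=p$, where $k(S)=\dim(S)$. In each case $\mathbb S$, $k_*$ and $\phi_*$ keep the meaning given in the corresponding section. For a scalar $\lambda>0$, we write $\widehat\beta_\lambda$ for the estimator with all $\lambda_k$ equal to $\lambda$.

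### B.1. Loss and support of the estimators

The optimality conditions for $\widehat\beta_\lambda$ provide vectors $z_1,\dots,z_M$ such that
$$2\mathbf X_k^\top(Y-\mathbf X\widehat\beta_\lambda)=\lambda z_k,\qquad\|z_k\|\le1,\qquad\langle z_k,\widehat\beta_\lambda^k\rangle=\|\widehat\beta_\lambda^k\|. \tag{B.1}$$
Put $\rho(\emptyset)=0$ and, for $\mathcal K\ne\emptyset$,
$$\rho(\mathcal K)=\sup\big\{|u|_{\mathcal K}^2/\|\mathbf Xu\|^2:\ |u|_{\mathcal K^c}<3|u|_{\mathcal K}\big\}\in[1,\infty].$$
The lower bound 1 is obtained by taking a coordinate vector for $u$. For the Lasso, $\rho(\mathcal K)=|\mathcal K|/\kappa^2[3,\mathcal K]$. For groups, $\rho(\mathcal K)\le|\mathcal K|/\kappa_G^2[3,|\mathcal K|]$ by Cauchy–Schwarz.

**Lemma B.1.** *Let $r>0$ satisfy $\max_k\|\mathbf X_k^\top\varepsilon\|\le r$, and let $h=\mathbf X(\widehat\beta_{4r}-\beta_0)$. Then*
$$\|h\|^2\le\|\mathbf X(\beta-\beta_0)\|^2+9r^2\rho(\mathcal K(\beta))\qquad\text{for all }\beta\in\mathbb R^p, \tag{B.2}$$
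$$r^2|\mathcal J|\le\phi_{(\mathcal J)}\|h\|^2\qquad\text{for all nonempty }\mathcal J\subset\mathcal K(\widehat\beta_{4r}). \tag{B.3}$$

The space $\{0\}$ is not in $\mathbb S$. When $\widehat\beta_{4r}=0$, we therefore need another small space in $\widehat{\mathbb S}$. This is the point left implicit in [10].

**Lemma B.2.** *Almost surely, $\widehat{\mathbb S}$ contains $S_{\{k\}}$ for some $k$.*

Both lemmas are proved in Section B.3.

### B.2. Proof of Propositions 3.1 and 4.1

Taking $C_1\ge2^{C_2}$, we may assume $M\ge3$. Put $L=T\vee\log M$, which equals $\log p$ for the Lasso. The hypothesis of either proposition implies
$$18\,\phi_*\,\rho(\mathcal K_0)\le k_*. \tag{B.4}$$

**The event $\Omega$ has high probability.** Since $M\le k\binom Mk\le M^k$ for $1\le k\le M$, every $S_{\mathcal K}\in\mathbb S$ satisfies
$$\log M\le\Delta(S_{\mathcal K})\le n/3\qquad\text{and}\qquad w(S_{\mathcal K})\le|\mathcal K|L.$$
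The bound $\dim(S)\le n/2-1$ holds by definition for groups. For the Lasso it follows from $n\ge3\dim(S)+1$. So (2) holds.

At most $\binom Mk$ spaces have $k(S)=k$, and $n\ge3\log M$ because $k_*\geq 1$. Hence (A.3) gives
$$\mathbb P(\Omega^c)\le M^{-3/7}+M^{-c}\sum_{k=1}^M\frac1k\le C_1M^{-C_2}.$$
We now work on $\Omega$, with the null set of Lemma B.2 removed. It remains to bound $\mathcal O$.

**The noise is small on $\Omega$.** For each $k$, the space $S=S_{\{k\}}$ belongs to $\mathbb S$. By the definition of $\Omega$ and Lemma A.1,
$$\|\mathbf X_k^\top\varepsilon\|^2=\|\mathbf X_k^\top\Pi_{\overline S}\,\varepsilon\|^2\le\phi_*U_S\le\phi_*\cdot\frac{22}{21}\cdot\frac{AL}n\cdot2n\le3A\phi_*L.$$
So Lemma B.1 applies with $r^2=3A\phi_*L$. Write $\widehat{\mathcal K}=\mathcal K(\widehat\beta_{4r})$.

**The support is small.** Let $m=\lfloor k_*\rfloor$, so that $m>k_*/2$. If $\widehat{\mathcal K}$ had a subset $\mathcal J$ of size $m$, then (B.3), (B.2) with $\beta=\beta_0$, and (B.4) would give
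$$m\le\phi_*\|h\|^2/r^2\le9\phi_*\rho(\mathcal K_0)\le k_*/2,$$
a contradiction. Hence $|\widehat{\mathcal K}|<k_*$.

**Conclusion.** If $\widehat{\mathcal K}\ne\emptyset$, the space $S_{\widehat{\mathcal K}}$ belongs to $\widehat{\mathbb S}$ and contains $\mathbf X\widehat\beta_{4r}$. By (B.3),
$$w(S_{\widehat{\mathcal K}})\le|\widehat{\mathcal K}|L\le\phi_*L\|h\|^2/r^2\le\|h\|^2.$$
If $\widehat{\mathcal K}=\emptyset$, then $\mathbf X\widehat\beta_{4r}=0$ lies in the space given by Lemma B.2, for which $w\le L$. In both cases $\mathcal O\le2\|h\|^2+L$.

For $\beta\ne0$ we have $\phi_*\rho(\mathcal K(\beta))\ge1$. Therefore (A.2) and (B.2) yield
$$\|\mathbf X(\widehat\beta_{\widehat\lambda}-\beta_0)\|^2\le C\,\mathcal O\le C_3\inf_{\beta\ne0}\big\{\|\mathbf X(\beta-\beta_0)\|^2+\phi_*L\,\rho(\mathcal K(\beta))\big\}.$$
For the Lasso this is Proposition 3.1. For groups, the choice $\beta=\beta_0$ gives Proposition 4.1. ∎

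### B.3. Proof of Lemmas B.1 and B.2

**Proof of Lemma B.1.** Write $\widehat\beta=\widehat\beta_{4r}$. Since $Y-\mathbf X\widehat\beta=\varepsilon-h$, condition (B.1) reads $\mathbf X_k^\top h=\mathbf X_k^\top\varepsilon-2rz_k$. So, for every $k$,
$$\|\mathbf X_k^\top h\|\le3r\qquad\text{and}\qquad\langle\mathbf X_k^\top h,\widehat\beta^k\rangle\le-r\|\widehat\beta^k\|. \tag{B.5}$$
The second inequality gives $\|\mathbf X_k^\top h\|\ge r$ whenever $\widehat\beta^k\ne0$. Thus $r^2|\mathcal J|\le\|\mathbf X_{(\mathcal J)}^\top h\|^2\le\phi_{(\mathcal J)}\|h\|^2$, which is (B.3).

For (B.2), let $\mathcal K=\mathcal K(\beta)$ and $u=\widehat\beta-\beta$. We may assume $\rho(\mathcal K)<\infty$. Use the first inequality of (B.5) for $k\in\mathcal K$, and the second for $k\notin\mathcal K$, where $u^k=\widehat\beta^k$. This gives
$$\langle h,\mathbf Xu\rangle\le r\big(3|u|_{\mathcal K}-|u|_{\mathcal K^c}\big)\le3r\sqrt{\rho(\mathcal K)}\,\|\mathbf Xu\|.$$
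The last step follows from the definition of $\rho$ when the middle term is positive, and is trivial otherwise. Since $h-\mathbf Xu=\mathbf X(\beta-\beta_0)$,
$$\|h\|^2-\|\mathbf X(\beta-\beta_0)\|^2=2\langle h,\mathbf Xu\rangle-\|\mathbf Xu\|^2\le9r^2\rho(\mathcal K).\qquad∎$$

**Proof of Lemma B.2.** If $S_{\{k\}}\ne S_{\{l\}}$, then $\mathbf X_k\mathbf X_k^\top\ne\mathbf X_l\mathbf X_l^\top$. A nonzero quadratic form vanishes only on a Lebesgue null set, so $\|\mathbf X_k^\top Y\|\ne\|\mathbf X_l^\top Y\|$ almost surely. Thus, almost surely, $\mu=2\max_k\|\mathbf X_k^\top Y\|$ is positive and all groups attaining this maximum have the same range.

Let $0<\lambda<\mu$. By (B.1), $\widehat\beta_\lambda\ne0$. Put $N=\sum_k\|\widehat\beta_\lambda^k\|$. Comparing the objective at $\widehat\beta_\lambda$ and at $0$ gives
$$\lambda N\le\|Y\|^2\qquad\text{and}\qquad\|\mathbf X\widehat\beta_\lambda\|^2+\lambda N\le2\langle Y,\mathbf X\widehat\beta_\lambda\rangle\le\mu N.$$
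Hence $\|\mathbf X\widehat\beta_\lambda\|^2\le(\mu/\lambda-1)\|Y\|^2$, which tends to $0$ as $\lambda\uparrow\mu$.

For $\lambda$ close to $\mu$, every group $l$ that does not attain the maximum therefore satisfies $2\|\mathbf X_l^\top(Y-\mathbf X\widehat\beta_\lambda)\|<\lambda$, and (B.1) forces $\widehat\beta_\lambda^l=0$. So $S_{\mathcal K(\widehat\beta_\lambda)}=S_{\{k\}}$ for any maximizing group $k$. This space belongs to $\mathbb S$, and hence to $\widehat{\mathbb S}$. ∎
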